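\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\C}{{\bf C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Radius of convergence of the weak disorder expansion\\ for 1d Schr\"odinger operators driven by\\ Brownian motion on a torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $-d^2/dt^2+\lambda F(X_t)$, where $X$ is a Brownian motion on a torus and $F$ is smooth, non-constant and of mean zero. At every energy $E>0$, the expansions of the integrated density of states and the Lyapunov exponent in powers of $\lambda$ converge for $|\lambda|\le E/\|F\|_\infty$. For $E$ outside a set of zero capacity, this radius is exact for both. Likewise, for $\lambda>0$ outside a set of zero capacity, both quantities are non-analytic in $E$ at the maximum of the potential, which lies inside the spectrum. For real analytic $F$ they are analytic away from the critical values of $\lambda F$. Summing the series also gives a central limit theorem for the eigenvalue count when the coupling decreases to zero arbitrarily slowly.
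\end{abstract}

\section{Introduction}

Let $M$ be a flat torus, $\langle\cdot\rangle$ the average over $M$, and $(X_t)_{t\in{\bf R}}$ the stationary Brownian motion on $M$ with generator $L=\frac12\Delta$. Throughout, $F\in C^\infty(M)$ is real and non-constant, with $\langle F\rangle=0$. We are concerned with
\[
H:=-\frac{d^2}{dt^2}+a(t)F(X_t).
\]
For constant $a$ this is the model of Goldsheid, Molchanov and Pastur \cite{GMP}, and for decaying $a$ that of Kotani and Ushiroya \cite{KU}. For $0<\kappa_1<\kappa_2$, let $N_n(\kappa_1,\kappa_2)$ be the number of Dirichlet eigenvalues of $H|_{[0,n]}$ in $(\kappa_1^2,\kappa_2^2)$. When $a(t)\sim t^{-\alpha}$ with $0<\alpha<\frac12$, Nakano \cite{N} showed that $N_n$ has Gaussian fluctuations around
\begin{equation}\label{center}
\frac n\pi(\kappa_2-\kappa_1)+\sum_{k=1}^D\re\left(\frac{C_k(\kappa_2)}{2\pi\kappa_2}-\frac{C_k(\kappa_1)}{2\pi\kappa_1}\right)\int_0^na(s)^{k+1}ds .
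\end{equation}
The constant $C_k(\kappa)$, recalled in Section 2.1, is a sum over lattice paths of products of $k$ resolvents of $L$. The number $D$ is about $1/(2\alpha)$. For logarithmically decaying $a$, the error bound after any finite number of terms exceeds the fluctuation \cite[Remark 1.5]{N}. This leads to our question: \emph{does the full series with coefficients $C_k(\kappa)$ converge, and what determines its radius of convergence?}

We write $N(E,\lambda)$ and $\gamma(E,\lambda)$ for the integrated density of states and the Lyapunov exponent of $H$ when $a\equiv\lambda$. A set is \emph{polar} if it has logarithmic capacity zero. Such a set has Hausdorff dimension zero. The results fall into three groups.

\medskip\noindent
(1) {\bf Dependence on the coupling constant:}

\begin{theorem}\label{T1}
For $\kappa>0$ set $\rho:=\kappa^2/\|F\|_\infty$.

\noindent{\rm(i)} For every $\kappa>0$ there are $c,C>0$ with $|C_k(\kappa)|\le C\rho^{-k}e^{-ck^{1/3}}$, and
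\begin{equation}\label{series}
\pi N(\kappa^2,\lambda)+i\gamma(\kappa^2,\lambda)=\kappa+\frac1{2\kappa}\sum_{k=1}^\infty C_k(\kappa)\lambda^{k+1},\qquad-\rho<\lambda<\rho .
\end{equation}
{\rm(ii)} For all $\kappa>0$ outside a polar set,
\[
\limsup_{k\to\infty}|\re C_k(\kappa)|^{1/k}=\limsup_{k\to\infty}|\im C_k(\kappa)|^{1/k}=\frac{\|F\|_\infty}{\kappa^2}.
\]
\end{theorem}

\begin{remark}
Small noise expansions of $N$ and $\gamma$ for Markov potentials were obtained by Arnold, Papanicolaou and Wihstutz \cite{APW}; see also \cite{P}. Like (\ref{center}), they are asymptotic statements. Later work on the lattice version of the decaying model \cite{BGW,MMMN} treats polynomial and analytic test functions. Convergence is not automatic. For white noise the expansion is the divergent one of the logarithmic derivative of an Airy function, and for the Anderson model there are anomalies at resonant energies \cite{DG}. Ruelle's analyticity theorem \cite{Ru} needs an invariant cone, so it applies only outside the spectrum. The convergence in (\ref{series}) has a short proof, but we have not found it in the literature. The main work is in (ii).
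\end{remark}

\noindent
(2) {\bf Dependence on the energy:} Fix $\lambda>0$ and put $V:=\lambda F$, $E_-:=\min V$, $E_+:=\max V$. The spectrum is $[E_-,\infty)$. The value of $\rho$ suggests a singularity at its interior point $E_+$.

\begin{theorem}\label{T2}
{\rm(i)} For every $\lambda>0$, the restrictions of $N(\cdot,\lambda)$ and $\gamma(\cdot,\lambda)$ to $(E_+,\infty)$ extend holomorphically to $\C\setminus(-\infty,E_+]$. All their derivatives have finite limits as $E\downarrow E_+$.

\noindent{\rm(ii)} For all $\lambda>0$ outside a polar set, neither restriction extends analytically to a neighborhood of $E_+$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\lambda>0$ and $E_0\in{\bf R}$. Suppose that $V$ is real analytic and has no critical point in a neighborhood of $V^{-1}(E_0)$. Then $N(\cdot,\lambda)$ and $\gamma(\cdot,\lambda)$ are real analytic near $E_0$.
\end{theorem}

For example, let $F(x)=\cos x$ on the circle. For $\lambda$ outside a polar set, $N$ fails to be analytic at exactly two energies: the bottom $-\lambda$ of the spectrum and the top $+\lambda$ of the potential.

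\begin{remark}
Regularity in this model is usually obtained from hypoellipticity \cite{GMP,Mo}, which does not give analyticity. The analyticity theorem of \cite{CK} for the lattice model assumes a single site law with exponentially decaying Fourier transform, which excludes bounded potentials. For a two-state Markov potential, $N$ was computed explicitly in \cite{BP}.
\end{remark}

\begin{remark}
We do not know whether the polar sets in Theorems \ref{T1} and \ref{T2} are empty. We also make no assertion about critical values strictly between $E_-$ and $E_+$.
\end{remark}

\noindent
(3) {\bf Arbitrarily slow decay:} Put $g_\kappa:=(L+2i\kappa)^{-1}F$ and $g:=L^{-1}F$.

\begin{theorem}\label{T4}
Let $a\in C^1[0,\infty)$ be non-increasing, with $a(t)\to0$ and $\sigma_n^2:=\int_0^na^2\to\infty$. Set
\[
\bar N_n(\kappa_1,\kappa_2):=\int_0^n\bigl\{N(\kappa_2^2,a(s))-N(\kappa_1^2,a(s))\bigr\}ds .
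\]
Then $\E N_n=\bar N_n+O(1)$ for fixed $0<\kappa_1<\kappa_2$, and in the sense of finite dimensional distributions
\[
\frac{N_n(\kappa_1,\kappa_2)-\bar N_n(\kappa_1,\kappa_2)}{\sigma_n}\stackrel d\to\frac{G(\kappa_2)-G}{2\pi\kappa_2}-\frac{G(\kappa_1)-G}{2\pi\kappa_1}.
\]
Here $G(\kappa)$, $\kappa>0$, and $G$ are independent centered Gaussians with variances $\frac12\langle|\nabla g_\kappa|^2\rangle$ and $\langle|\nabla g|^2\rangle$.
\end{theorem}

The Gaussian limit is that of \cite{N}. What is added is a centering which is accurate to $O(1)$ whatever the rate of decay.

\medskip
Our main tool is analytic continuation in the speed $\nu$ of the Brownian motion. For $q>0$, let $\Gamma(\nu,q)$ be the Lyapunov exponent of $\psi''=q(X_{\nu t})\psi$. We show that it extends to $|\arg\nu|<3\pi/4$, and that
\begin{equation}\label{wick}
\pi N(E,\lambda)+i\gamma(E,\lambda)=\Gamma(i,E-V),\qquad E>E_+ .
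\end{equation}
For $\nu>0$, $\Gamma(\nu,E-V)$ belongs to the inverted potential $-V$ at energy $-E$, so it has a Lifshitz singularity at $E=E_+$. We carry this singularity to imaginary speed by potential theory. To exclude that it cancels in the real or the imaginary part, we use that the sector is wider than a half plane.

Section 2 contains the convergence of the series and the proof of (\ref{wick}). In Section 3 we estimate the Taylor coefficients of $\Gamma$. Theorems \ref{T1} and \ref{T2} follow in Section 4, Theorem \ref{T3} in Section 5, and Theorem \ref{T4} in Section 6. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}

\subsection{Pr\"ufer coordinate and the constants $C_k$}

Write a solution of $H\psi=\kappa^2\psi$ with non-zero deterministic initial data as $(\psi,\psi'/\kappa)=r_t(\sin\theta_t,\cos\theta_t)$. Then
\begin{equation}\label{prufer}
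(\theta_t+i\log r_t)'=\kappa+\frac{a(t)}{2\kappa}F(X_t)(e^{2i\theta_t}-1).
\end{equation}
For a finite sum $h(x,\theta)=\sum_{m\ge0}h^{(m)}(x)e^{2im\theta}$ with smooth coefficients, put $\|h\|_*:=\sum_m\|h^{(m)}\|_{L^2(M)}$. Since $X_t$ is uniformly distributed,
\begin{equation}\label{star}
\E|h(X_t,\theta_t)|^2\le\|h\|_*^2 .
\end{equation}
If $h^{(0)}=0$, define
\[
Rh:=\sum_{m\ge1}e^{2im\theta}(L+2im\kappa)^{-1}h^{(m)},\qquad Th:=\frac1\kappa F\sin^2\theta\;\partial_\theta Rh .
\]
Starting from $h_1:=Fe^{2i\theta}$, write $Th_k=b_k+h_{k+1}$, where $b_k(x)$ is the mode $m=0$ of $Th_k$. Set
\[
C_k(\kappa):=\langle b_k\rangle .
\]
The three terms of $\sin^2\theta=\frac12-\frac14e^{2i\theta}-\frac14e^{-2i\theta}$ give the operators $T^0_{2m,\kappa}$, $T^\pm_{2m,\kappa}$ of \cite{N}, so these are the constants of \cite[Proposition 2.3]{N}.

As $L$ is self-adjoint, $\|(L+2im\kappa)^{-1}\|\le1/(2m\kappa)$. This compensates the factor $2m$ coming from $\partial_\theta$. Hence $\|Th\|_*\le\rho^{-1}\|h\|_*$, and
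\begin{equation}\label{geom}
\|b_k\|_{L^2}+\|h_{k+1}\|_*\le\|F\|_{L^2}\,\rho^{-k}.
\end{equation}
We can therefore iterate the integration by parts of \cite{KU,N} indefinitely.

\begin{proposition}\label{P1}
Let $a\in C^1[0,\infty)$ be monotone with $\sup_{t\ge t_0}|a(t)|<\rho$. For $n\ge t_0$,
\begin{align*}
\theta_n+i\log r_n={}&\kappa n+\frac1{2\kappa}\sum_{k\ge1}C_k(\kappa)\int_{t_0}^na^{k+1}ds\\
&-\frac1{2\kappa}\int_{t_0}^na\,\bigl(e^{2i\theta_s}\nabla g_\kappa-\nabla g\bigr)(X_s)\cdot dX_s+Z_n+Y_n,
\end{align*}
where $\E Z_n=0$, $\E|Z_n|^2\le C\int_{t_0}^na^4$ and $\E|Y_n|^2\le C$. Moreover (\ref{series}) holds.
\end{proposition}

\begin{proof}
Let $A_\lambda:=L+(\kappa-\lambda\kappa^{-1}F\sin^2\theta)\partial_\theta$ and
\[
\Phi_D(\lambda,x,\theta):=-\lambda g+\sum_{k=1}^D\bigl\{\lambda^kRh_k+\lambda^{k+1}L^{-1}(b_k-C_k)\bigr\}.
\]
Since $A_\lambda Rh_k=h_k-\lambda(b_k+h_{k+1})$, the sum telescopes:
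\[
A_\lambda\Phi_D=\lambda F(e^{2i\theta}-1)-\sum_{k=1}^DC_k\lambda^{k+1}-\lambda^{D+1}h_{D+1}.
\]
It\^o's formula for $\Phi_D(a(s),X_s,\theta_s)$ gives, with integrals over $[t_0,n]$,
\begin{align*}
\int aF(e^{2i\theta}-1)ds={}&\sum_{k=1}^DC_k\int a^{k+1}ds+\int a^{D+1}h_{D+1}\,ds\\
&+[\Phi_D]_{t_0}^n-\int a'\,\partial_\lambda\Phi_D\,ds-\int\nabla\Phi_D\cdot dX .
\end{align*}
The operators $R$ and $\nabla R$ are bounded in $\|\cdot\|_*$, and $L^{-1}$, $\nabla L^{-1}$ are bounded on mean zero functions in $L^2(M)$. By (\ref{star}) and (\ref{geom}), every term converges in mean square as $D\to\infty$, the second one to zero. The third and fourth terms are bounded in mean square uniformly in $n$, because $\int|a'|<\infty$. Finally $\nabla\Phi_D=\lambda(e^{2i\theta}\nabla g_\kappa-\nabla g)+O(\lambda^2)$ in $\|\cdot\|_*$, uniformly in $D$. With (\ref{prufer}) this gives the decomposition.

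Now take $a\equiv\lambda$. Then $(\theta_n+i\log r_n)/n$ converges in probability to the right side of (\ref{series}). The limit of the real part is $\pi N$. Using both $\theta_0=0$ and $\theta_0=\pi/2$, we see that the limit of the imaginary part is the growth rate $\gamma$ of the transfer matrix.
\end{proof}

\subsection{Complex speed}

Let $\cV$ be the Hilbert space of $f\in H^1((0,\infty);L^2(M))$ such that
\[
\cE(f):=\int_0^\infty\Bigl\langle|\partial_sf|^2+\frac1{2s}|\nabla f|^2\Bigr\rangle ds<\infty .
\]
Its squared norm is $\cE(f)+\|f\|^2$, where $\|f\|^2:=\int_0^\infty\langle|f|^2\rangle ds$. Put $\cV_0:=\{f\in\cV:f(0,\cdot)=0\}$ and $f_0(s,x):=e^{-s}$.

We call a bounded bilinear form $B$ on $\cV$ \emph{regular} if the induced map $\hat B:\cV_0\to\cV_0^*$ is invertible. In that case there is a unique $f\in f_0+\cV_0$ with $B(f,\varphi)=0$ for all $\varphi\in\cV_0$, and we set
\[
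W(B):=B(f,f)=B(f,f_0).
\]
Since $f=f_0-\hat B^{-1}B(f_0,\cdot)$, the function $W$ is holomorphic on the open set of regular forms. By the Lax--Milgram theorem, a bound $\re B(\varphi,\bar\varphi)\ge c_0\|\varphi\|_\cV^2$ on $\cV_0$ with $c_0>0$ implies that $B$ is regular and
\begin{equation}\label{LM}
|W(B)|\le C\|B\|(1+\|B\|/c_0).
\end{equation}

Let $S:=\{\nu\ne0:|\arg\nu|<3\pi/4\}$. For $\nu\in S$ and $q\in C(M;\C)$ with $\re q>0$, define
\begin{gather*}
B_{\nu,q}(f,\varphi):=\int_0^\infty\Bigl\langle\nu^{-2/3}\partial_sf\,\partial_s\varphi+\frac{\nu^{2/3}}{2s}\nabla f\cdot\nabla\varphi+qf\varphi\Bigr\rangle ds,\\
\Gamma(\nu,q):=\nu^{1/3}W(B_{\nu,q}).
\end{gather*}
Since $\re\nu^{\pm2/3}>0$, this form is regular, and $\Gamma$ is holomorphic in $(\nu,q)$. Clearly $\Gamma(\bar\nu,\bar q)=\overline{\Gamma(\nu,q)}$. The substitution $s\mapsto\tau^{4/3}s$ shows that
\begin{equation}\label{scale}
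\Gamma(\tau\nu,\tau^2q)=\tau\,\Gamma(\nu,q),\qquad\tau>0 .
\end{equation}

The next lemma identifies $\Gamma$ with the function described in the introduction. It uses the transform method of Frisch and Lloyd \cite{FL}, which Kotani \cite{Ko} developed for potentials with independent increments; see \cite{CTT} for a survey.

\begin{lemma}\label{L1}
If $\nu>0$ and $q>0$, then $\Gamma(\nu,q)$ is the Lyapunov exponent of $\psi''=q(X_{\nu t})\psi$. It equals $\lim n^{-1}\E\log\psi(n)$ for the solution with $\psi(0)=0$, $\psi'(0)=1$.
\end{lemma}

\begin{proof}
The equation $u'=q(X_{\nu t})-u^2$ preserves $[\sqrt{\min q},\sqrt{\max q}]$ and contracts this interval exponentially. So it has a stationary solution $u_t$ in the interval which depends only on the past. The difference $\psi'/\psi-u_t$ decays exponentially with deterministic constants. Hence both the Lyapunov exponent and the stated limit equal $\E u_0$.

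Put $f(s,x):=\E[\exp(-\nu^{1/3}su_0)\,|\,X_0=x]$. This function and its $s$-derivatives are $O(e^{-cs})$. Apply It\^o's formula to $\phi(X_{\nu t})\exp(-\nu^{1/3}su_t)$ with $\phi\in C^\infty(M)$, and take expectations. By stationarity and the symmetry of $L$,
\[
\nu^{2/3}Lf=s\,(qf-\nu^{-2/3}\partial_s^2f)
\]
as distributions on $M$. Thus $f(s,\cdot)\in H^2(M)$ and $\frac12\langle|\nabla f|^2\rangle=-\langle fLf\rangle=O(se^{-cs})$, so $f\in f_0+\cV_0$. Integration by parts gives
\[
B_{\nu,q}(f,\varphi)=-\nu^{-2/3}\langle\partial_sf(0,\cdot)\,\varphi(0,\cdot)\rangle,\qquad\varphi\in\cV .
\]
Therefore $W(B_{\nu,q})=\nu^{-1/3}\E u_0$.
\end{proof}

\subsection{Rotation of the speed}

Let $V=\lambda F$ with $\lambda$ real. We use a standard form of the Thouless formula \cite{JM,CS}: there is a holomorphic function $\Omega$ on $\C\setminus[E_-,\infty)$ such that $\Omega(E+i0)=\gamma(E,\lambda)-i\pi N(E,\lambda)$ for every real $E$.

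\begin{proposition}\label{P2}
The function $\Omega$ continues holomorphically from the upper half plane to $\C\setminus(-\infty,E_+]$. Formula (\ref{wick}) holds, and
\begin{equation}\label{upper}
\Omega(E)=e^{-i\pi/4}\,\Gamma\bigl(e^{i\pi/4},i(V-E)\bigr),\qquad\im E>0 .
\end{equation}
\end{proposition}

\begin{proof}
For $0\le\omega<3\pi/4$, consider the function
\[
\Omega_\omega(E):=e^{-i\omega}\Gamma\bigl(e^{i\omega},e^{2i\omega}(V-E)\bigr)
\]
on the half plane $\Pi_\omega:=\{E:\re\,e^{2i\omega}(V(x)-E)>0\text{ for all }x\}$. The map $\tau\mapsto\tau^{-1}\Gamma(\tau,\tau^2(V-E))$ is holomorphic where it is defined, and constant on rays by (\ref{scale}). So $\Omega_\omega(E)$ is locally constant in $\omega$.

Let $I$ be either $[0,\pi/4]$ or $[\pi/4,3\pi/4)$. For fixed $E$ and $x$, the inequality defining $\Pi_\omega$ holds on a subinterval of $I$. Hence $\{\omega\in I:E\in\Pi_\omega\}$ is an interval, and the functions $\Omega_\omega$, $\omega\in I$, agree on overlaps.

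By Lemma \ref{L1}, $\Omega_0=\Omega$ on $(-\infty,E_-)$, and thus on $\Pi_0$. It follows that $\Omega_{\pi/4}=\Omega$ on $\Pi_{\pi/4}=\{\im E>0\}$, which is (\ref{upper}). The half planes with $\pi/4\le\omega<3\pi/4$ cover $\C\setminus(-\infty,E_+]$, and this gives the continuation. The case $\omega=\pi/2$ is (\ref{wick}).
\end{proof}

\section{Estimates of the Taylor coefficients}

We treat the coupling constant and the energy together. Let $q_0,q_1\in C^\infty(M)$ be real and satisfy the following condition.

\medskip\noindent
{\bf Assumption A.} $1\le q_0\le Q$ and $U_\pm:=q_0\mp q_1\ge0$. Neither of $U_\pm$ vanishes identically, and at least one of them has a zero.

\medskip\noindent
For $|z|<1$ we have $\re(q_0-zq_1)\ge1-|z|$, so we may expand
\[
\Gamma(\nu,q_0-zq_1)=\sum_{k\ge0}\Gamma_k(\nu)z^k,\qquad\nu\in S .
\]
Each $\Gamma_k$ is holomorphic, with $\Gamma_k(\bar\nu)=\overline{\Gamma_k(\nu)}$. By (\ref{LM}) and Cauchy's estimate on $|z|=k/(k+1)$,
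\begin{equation}\label{poly}
|\Gamma_k(\nu)|\le Ck\quad(k\ge1),\qquad\text{locally uniformly in }S .
\end{equation}

\begin{proposition}\label{P3}
Suppose Assumption A.

\noindent{\rm(i)} For each $\nu\in S$ there are $c,C>0$ with $|\Gamma_k(\nu)|\le Ce^{-ck^{1/3}}$.

\noindent{\rm(ii)} For all $y>0$ outside a polar set,
\[
\limsup_k|\re\Gamma_k(iy)|^{1/k}=\limsup_k|\im\Gamma_k(iy)|^{1/k}=1 .
\]
\end{proposition}

\subsection{Positive speed}

Let $\Lambda(\beta):=\min_\pm\inf\operatorname{spec}(-L+\beta U_\pm)$. This function is concave and non-decreasing, with $\Lambda(0)=0$ and $\Lambda(\beta)>0$ for $\beta>0$. A bump of width $\beta^{-1/4}$ at a zero of $U_\pm$ shows that
\begin{equation}\label{sqrt}
\Lambda(\beta)\le C\sqrt\beta,\qquad\beta\ge1 .
\end{equation}
By the Feynman--Kac formula,
\begin{equation}\label{FK}
c\,e^{-(t+2)\Lambda(\beta)}\le\max_\pm\E\exp\Bigl(-\beta\int_0^tU_\pm(X_s)ds\Bigr)\le e^{-t\Lambda(\beta)}.
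\end{equation}
For the lower bound, let $\phi\ge0$ be the $L^2$-normalized ground state for the minimizing sign. The expectation is at least $e^{-t\Lambda}\langle\phi\rangle^2$. Also $\phi\le e^\Lambda e^L\phi\le Ce^\Lambda$, so $1=\langle\phi^2\rangle\le Ce^\Lambda\langle\phi\rangle$.

The next lemma adapts the Dirichlet--Neumann bracketing used for Lifshitz tails \cite{KM}. Put $m_k(\nu):=-k\Gamma_k(\nu)$ and $\delta:=1/(10Q)$.

\begin{lemma}\label{L2}
Let $\nu>0$, $\ell\ge2\pi$, and let $k\ge2$ be even. Then $|m_{k+1}(\nu)|\le m_k(\nu)$, and
\begin{align}
m_k(\nu)&\le4Q\bigl\{e^{-\delta k/\ell^2}+e^{-\nu\ell\Lambda(\delta k/(\nu\ell))}\bigr\},\label{U}\\
m_k(\nu)&\ge\ell^{-1}e^{-20k/\ell^2}\bigl\{c\,e^{-(\nu\ell+2)\Lambda(4k/(\nu\ell))}-e^{-k/2}\bigr\}.\label{L}
\end{align}
\end{lemma}

\begin{proof}
(1) \emph{A trace formula.} All functions on $M$ are evaluated at $X_{\nu t}$. Equip $H_0^1(0,\ell)$ and $H^1(0,\ell)$ with the squared norm $\int(\psi'^2+q_0\psi^2)$. Let $K_\ell^D$ and $K_\ell^N$ be the self-adjoint operators on these spaces defined by the form $\int q_1\psi^2$. Their norms are at most $1$, and their trace norms are at most
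\[
Q\sum_{j\ge0}(1+\pi^2j^2/\ell^2)^{-1}\le2Q\ell .
\]
Let $\psi_z''=(q_0-zq_1)\psi_z$ with $\psi_z(0)=0$, $\psi_z'(0)=1$. The classical formula $\psi_z(n)/\psi_0(n)=\det(1-zK_n^D)$ (see \cite{GY}) gives
\[
\frac1n\E\log\frac{\psi_z(n)}{\psi_0(n)}=-\sum_{j\ge1}\frac{z^j}j\cdot\frac1n\E\Tr(K_n^D)^j,\qquad-1<z<1 .
\]
The right side is locally bounded on $|z|<1$, uniformly in $n\ge1$. By Lemma \ref{L1} and Vitali's theorem,
\[
m_j(\nu)=\lim_{n\to\infty}n^{-1}\E\Tr(K_n^D)^j,\qquad j\ge1 .
\]
This implies $|m_{k+1}|\le m_k$.

Take $n$ a multiple of $\ell$, and cut $[0,n]$ into intervals $I$ of length $\ell$. Then $\bigoplus H_0^1(I)\subset H_0^1(0,n)\subset\bigoplus H^1(I)$. Compression to a subspace does not increase Schatten norms, so by stationarity
\begin{equation}\label{bracket}
\ell^{-1}\E\|K_\ell^D\|^k\le m_k(\nu)\le\ell^{-1}\E\Tr(K_\ell^N)^k\le2Q\,\E\|K_\ell^N\|^{k-1}.
\end{equation}
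For either boundary condition,
\[
1-\|K_\ell\|=\min_\pm\inf_\psi\mathcal R_\pm(\psi),\qquad\mathcal R_\pm(\psi):=\frac{\int(\psi'^2+U_\pm\psi^2)}{\int(\psi'^2+q_0\psi^2)}.
\]
Write $\bar U_\pm:=(\nu\ell)^{-1}\int_0^{\nu\ell}U_\pm(X_s)ds$.

(2) \emph{Upper bound.} Normalize $\int\psi^2=\ell$. If $\int\psi'^2\ge1/(4\ell)$, then $\mathcal R_\pm\ge1/(5Q\ell^2)$. Otherwise the oscillation of $\psi$ is at most $\frac12$, so $|\psi|\ge\frac12$ and $\mathcal R_\pm\ge\bar U_\pm/(5Q)$. Since $k-1\ge k/2$,
\[
\|K_\ell^N\|^{k-1}\le e^{-\delta k/\ell^2}+e^{-\delta k\bar U_+}+e^{-\delta k\bar U_-}.
\]
Now (\ref{U}) follows from (\ref{bracket}) and (\ref{FK}).

(3) \emph{Lower bound.} For $\psi=\sin(\pi t/\ell)$ we have $\mathcal R_\pm\le\pi^2/\ell^2+2\bar U_\pm$. This is at most $\frac12$ if $\bar U_\pm\le\frac18$. As $1-x\ge e^{-2x}$ on $[0,\frac12]$,
\[
\|K_\ell^D\|^k\ge e^{-20k/\ell^2}\bigl(e^{-4k\bar U_\pm}-e^{-k/2}\bigr).
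\]
If $\bar U_\pm>\frac18$, the right side is negative, so the inequality still holds. Now (\ref{L}) follows from (\ref{bracket}) and (\ref{FK}).
\end{proof}

We deduce that along a subsequence the coefficients decay subexponentially, at a rate which is not constant in $\nu$.

\begin{lemma}\label{L3}
There are $\nu_0>0$, even integers $k_j\to\infty$ and numbers $\xi_j>0$, with $\log k_j=o(\xi_j)$ and $\xi_j=o(k_j)$, such that $p_j:=\xi_j^{-1}\log|\Gamma_{k_j}|$ satisfies
\[
\limsup_jp_j(\nu)\le-\delta\quad(1\le\nu\le2),\qquad\liminf_jp_j(\nu_0)\ge-\delta/2 .
\]
\end{lemma}

\begin{proof}
Fix $A>1$ with $40A^{-2}+8A^{-1/3}\le\delta/2$. There is a sequence $\beta=\beta_j\to\infty$ with $\Lambda(A\beta)\le A^{2/3}\Lambda(\beta)$, since otherwise iteration would contradict (\ref{sqrt}). Along it, put
\[
\ell:=\sqrt{\beta/\Lambda(\beta)},\qquad\xi:=\beta/\ell=\ell\Lambda(\beta),
\]
and choose an even $k\in[\beta\ell,2\beta\ell]$. Then $\xi\le k/\ell^2\le2\xi$. Also $\ell\ge c\beta^{1/4}$, $\xi\ge c\sqrt\beta$ and $k\le C\beta^{3/2}$. Hence $\xi=o(k)$ and $\log k=o(\xi)$.

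For $1\le\nu\le2$, concavity gives $\nu\ell\Lambda(\delta k/(\nu\ell))\ge\nu\ell\Lambda(\delta\beta/\nu)\ge\delta\xi$. By (\ref{U}), $m_k(\nu)\le8Qe^{-\delta\xi}$.

Next let $\nu_0:=A^{-2}$, and use (\ref{L}) with $A\ell$ in place of $\ell$. We have $20k/(A\ell)^2\le40A^{-2}\xi$. By concavity and the choice of $\beta$,
\[
(\ell/A+2)\,\Lambda(4Ak/\ell)\le8(\ell/A+2)\,\Lambda(A\beta)\le(8A^{-1/3}+o(1))\,\xi .
\]
The term $e^{-k/2}$ and the polynomial factors are negligible on the scale $\xi$, and the second bound follows.
\end{proof}

\subsection{Imaginary speed}

We use three facts about subharmonic functions. In the first two, $v_j$ are subharmonic on a plane domain and locally uniformly bounded above.
\begin{itemize}
\item[(a)] The upper semicontinuous regularization $v^*$ of $v:=\limsup v_j$ is subharmonic or identically $-\infty$. We have $v\le v^*$, with equality outside a polar set \cite[Section 3.4]{Ra}.
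\item[(b)] Unless $v_j\to-\infty$ locally uniformly, a subsequence converges in $L^1_{loc}$ to a subharmonic function \cite[Theorem 4.1.9]{Ho}.
\item[(c)] A subharmonic function on $\C\setminus\{0\}$ which is bounded above is constant \cite[Section 3.6]{Ra}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{P3}]
(i) Lemma \ref{L2} with $\ell=2\pi k^{1/3}$ gives the bound uniformly on $[1,2]$. For any other $\nu$, choose a simply connected domain $S_0\Subset S$ containing $\nu$ and $[1,2]$. The segment has positive harmonic measure at $\nu$ in $S_0\setminus[1,2]$. The two constants theorem and (\ref{poly}) give the bound at $\nu$.

(ii) The functions $p_j$ of Lemma \ref{L3} are subharmonic on $S$. By (\ref{poly}) they are locally uniformly bounded above, with $\limsup p_j\le0$. They do not tend to $-\infty$ at $\nu_0$. By (b) we may assume that they converge in $L^1_{loc}$ and almost everywhere to a subharmonic function $p\le0$.

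Subharmonic functions which agree almost everywhere are equal, so $p=(\limsup p_j)^*$. By (a) and Lemma \ref{L3}, $p(\nu_0)\ge-\delta/2$, while $p\le-\delta$ at some point of the non-polar set $[1,2]$. Thus
\begin{equation}\label{nonconst}
p\text{ is not constant.}
\end{equation}

Let $S':=\{\pi/4<\arg\nu<3\pi/4\}$, so that $\pm\nu\in S$ for $\nu\in S'$. Fix a sign and put
\[
d_k(\nu):=\Gamma_k(\nu)\pm\Gamma_k(-\nu),\qquad v:=\limsup_kk^{-1}\log|d_k|\quad\text{on }S' .
\]
Then $d_k(iy)$ equals $2\re\Gamma_k(iy)$ or $2i\im\Gamma_k(iy)$, according to the sign. By (a), it is enough to prove $v^*\equiv0$.

Suppose this fails. As $v^*\le0$ by (\ref{poly}), the maximum principle gives $v^*<0$ throughout $S'$. So $d_k(\nu)$ decays exponentially in $k$ for every $\nu\in S'$. On the other hand, for almost every $\nu\in S'$ both $p_j(\nu)$ and $p_j(-\nu)$ converge to the finite values $p(\nu)$ and $p(-\nu)$. For such $\nu$,
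\[
|\Gamma_{k_j}(\nu)|=e^{O(\xi_j)}=e^{o(k_j)},\qquad\text{hence}\qquad\frac{|\Gamma_{k_j}(-\nu)|}{|\Gamma_{k_j}(\nu)|}\to1 .
\]
Therefore $p(\nu)=p(-\nu)$ almost everywhere on $S'$, and then everywhere on $S'$.

The map $\nu\mapsto\nu^2$ is a local biholomorphism of $S$ onto $\C\setminus\{0\}$. The only points it identifies are the pairs $\pm\nu$ with $\nu\in S'$. So $p(\nu)=P(\nu^2)$ for a subharmonic function $P\le0$ on $\C\setminus\{0\}$. By (c), $P$ is constant, which contradicts (\ref{nonconst}).
\end{proof}

\section{Proof for energies above the potential}

\begin{proof}[Proof of Theorem \ref{T1}]
The pair $q_0=1$, $q_1=F/\|F\|_\infty$ satisfies Assumption A. For $-\rho<\lambda<\rho$, (\ref{wick}) and (\ref{scale}) give
\[
\pi N(\kappa^2,\lambda)+i\gamma(\kappa^2,\lambda)=\kappa\,\Gamma\bigl(i/\kappa,\,1-(\lambda/\rho)q_1\bigr).
\]
Formula (\ref{series}) was proved in Proposition \ref{P1}. Comparing coefficients,
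\[
C_k(\kappa)=2\kappa^2\rho^{-k-1}\,\Gamma_{k+1}(i/\kappa),\qquad k\ge1 .
\]
The remaining assertions follow from Proposition \ref{P3}, since diffeomorphisms of $(0,\infty)$ preserve polar sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\tilde\Omega$ be the continuation in Proposition \ref{P2}. Then
\[
\tfrac12\bigl(\tilde\Omega(E)+\overline{\tilde\Omega(\bar E)}\bigr),\qquad\tfrac i{2\pi}\bigl(\tilde\Omega(E)-\overline{\tilde\Omega(\bar E)}\bigr)
\]
extend $\gamma$ and $N$ from $(E_+,\infty)$ to $\C\setminus(-\infty,E_+]$.

The pair $q_0=1+\max F-F$, $q_1=1$ satisfies Assumption A. For $E=E_++\lambda(1-z)$ with $-1<z<1$, we have $E-V=\lambda(q_0-z)$. By (\ref{wick}) and (\ref{scale}),
\[
\pi N(E,\lambda)+i\gamma(E,\lambda)=\sqrt\lambda\sum_{k\ge0}\Gamma_k(i/\sqrt\lambda)\,z^k .
\]
By Proposition \ref{P3}(i), all derivatives have limits as $z\uparrow1$. This proves (i).

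By Proposition \ref{P3}(ii), for $\lambda$ outside a polar set the series for $N$ and the series for $\gamma$ both have radius of convergence $1$. Both sums extend holomorphically to $\C\setminus[1,\infty)$. Hence both are singular at $z=1$, which proves (ii).
\end{proof}

\section{Proof for regular values of the potential}

We prove Theorem \ref{T3} by deforming the torus into the complex domain. This is the idea of Aguilar and Combes \cite{AC}; see \cite{GZ} for deformations of tori. The deformation makes the form dissipative where $\nabla V\ne0$. A multiplier takes care of the region away from the level set.

\medskip\noindent
(1) \emph{Deformation.} Put $v:=V-E_0$. Choose a smooth $\chi\ge0$ which equals $1$ on $\{v=0\}$ and is compactly supported in the open set where $V$ is analytic. Then
\begin{equation}\label{escape}
v^2+\chi|\nabla V|^2\ge c>0\quad\text{on }M .
\end{equation}
For small $\zeta\in\C$ let $\Theta_\zeta(x):=x+\zeta\chi\nabla V(x)$, with Jacobian matrix $D_\zeta$. Put
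\[
J_\zeta:=\det D_\zeta,\qquad G_\zeta:=(D_\zeta^TD_\zeta)^{-1},\qquad V_\zeta:=V\circ\Theta_\zeta=V+\zeta\chi|\nabla V|^2+O(\zeta^2).
\]
Here we use the holomorphic extension of $V$ near $\operatorname{supp}\chi$. These functions are holomorphic in $\zeta$ with respect to the supremum norm. Define
\[
B^{\zeta,E}(f,\varphi):=\int_0^\infty\Bigl\langle J_\zeta\Bigl\{e^{-i\pi/6}\partial_sf\,\partial_s\varphi+\frac{e^{i\pi/6}}{2s}\nabla f\cdot G_\zeta\nabla\varphi+i(V_\zeta-E)f\varphi\Bigr\}\Bigr\rangle ds .
\]
This form is regular for $(\zeta,E)$ in a small bidisc around $(0,E_0+i)$. For real $\zeta$ it is $B^{0,E}$ written in the coordinates $\Theta_\zeta$. This change of variables preserves $\cV_0$ and $f_0$, so it does not change $W$. By analyticity in $\zeta$ and (\ref{upper}),
\begin{equation}\label{deform}
W(B^{\zeta,E})=W(B^{0,E})=e^{i\pi/6}\,\Omega(E)
\end{equation}
on the whole bidisc.

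\medskip\noindent
(2) \emph{Regularity down to the real axis.} Let $\zeta=-i\varepsilon$ and $E=E_0+i\tau$ with $0\le\tau\le1$. We claim that $B^{\zeta,E}$ is regular if $\varepsilon>0$ is small, uniformly in $\tau$. The constants below do not depend on $\varepsilon$ or $\tau$.

Set $\mu(x):=1-i\sqrt\varepsilon\,v(x)$. For $f\in\cV_0$, Hardy's inequality gives
\begin{equation}\label{hardy}
\int_0^\infty s^{-1}\langle|f|^2\rangle ds\le\|f/s\|\,\|f\|\le2\,\cE(f)^{1/2}\|f\|.
\end{equation}
In particular, multiplication by $\mu$ is an automorphism of $\cV_0$. We estimate $\re B^{\zeta,E}(f,\mu\bar f)$ in three parts.

First, $\mu J_\zeta=1-i\sqrt\varepsilon\,v+O(\varepsilon)$ and $G_\zeta=I+O(\varepsilon)$. Since $\cos\frac\pi6>\frac12$, the terms quadratic in the derivatives of $f$ contribute at least $\frac12\cE(f)$.

Second, $i(V_\zeta-E)=iv+\varepsilon\chi|\nabla V|^2+\tau+O(\varepsilon^2)$. The coefficient of $|f|^2$ therefore has real part at least
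\[
\sqrt\varepsilon\,v^2-C\varepsilon|v|+\tfrac12\varepsilon\chi|\nabla V|^2-C\varepsilon^2\ \ge\ \tfrac12\varepsilon\bigl(v^2+\chi|\nabla V|^2\bigr)-C\varepsilon^{3/2}\ \ge\ c\varepsilon,
\]
where we used (\ref{escape}).

Third, by (\ref{hardy}) and Young's inequality, the term containing $\nabla\mu$ is bounded in absolute value by
\[
C\sqrt\varepsilon\int_0^\infty s^{-1}\langle|\nabla f||f|\rangle ds\le C\sqrt\varepsilon\,\cE(f)^{3/4}\|f\|^{1/2}\le\tfrac14\cE(f)+C\varepsilon^2\|f\|^2 .
\]

Altogether, for small $\varepsilon$,
\[
\re B^{\zeta,E}(f,\mu\bar f)\ge\tfrac14\cE(f)+c\varepsilon\|f\|^2,\qquad f\in\cV_0 .
\]
The Lax--Milgram theorem, applied to $(f,\varphi)\mapsto B^{\zeta,E}(f,\mu\varphi)$, proves the claim.

\medskip\noindent
(3) \emph{Conclusion.} Fix such an $\varepsilon$. Regularity is an open condition, so $W(B^{-i\varepsilon,E})$ is holomorphic in a convex neighborhood of the segment $[E_0,E_0+i]$. By (\ref{deform}), it continues $e^{i\pi/6}\Omega$ from the upper half plane across $E_0$. Hence $\gamma-i\pi N$ is real analytic near $E_0$. \qed

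\section{Proof for slowly decaying potentials}

We prove Theorem \ref{T4}. Fix finitely many values of $\kappa$, and choose $t_0$ with $a(t_0)\|F\|_\infty<\kappa^2$ for all of them. Take $\theta_0(\kappa)=0$. By oscillation theory, $N_n(\kappa_1,\kappa_2)$ differs from $(\theta_n(\kappa_2)-\theta_n(\kappa_1))/\pi$ by a bounded amount. Proposition \ref{P1} and (\ref{series}) give
\[
\theta_n(\kappa)=\pi\int_0^nN(\kappa^2,a(s))ds-\frac{I_n(\kappa)-I_n}{2\kappa}+\re(Z_n+Y_n)+O(1),
\]
where
\[
I_n(\kappa):=\re\int_{t_0}^na\,e^{2i\theta_s(\kappa)}\nabla g_\kappa(X_s)\cdot dX_s,\qquad I_n:=\int_{t_0}^na\,\nabla g(X_s)\cdot dX_s .
\]
Taking expectations proves $\E N_n=\bar N_n+O(1)$. Since $a\to0$, we have $\int_0^na^j=o(\sigma_n^2)$ for $j\ge3$. So $(Z_n+Y_n)/\sigma_n\to0$ in mean square.

The martingales are treated as in \cite{N}. Their brackets are linear combinations of integrals $\int_{t_0}^na^2e^{i\vartheta_s}\phi(X_s)ds$ with $\phi\in C^\infty(M)$. Up to sign, $\vartheta$ is $0$, $2\theta(\kappa)$ or $2\theta(\kappa)\pm2\theta(\kappa')$.

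Unless $\vartheta\equiv0$, we have $\vartheta'=\omega+O(a)$ with a constant $\omega\ne0$. It\^o's formula for $a^2e^{i\vartheta}(L+i\omega)^{-1}\phi(X)$ then bounds the $L^2$ norm of the integral by
\[
C\Bigl\{1+\int_0^na^3+\Bigl(\int_0^na^4\Bigr)^{1/2}\Bigr\}=o(\sigma_n^2).
\]
If $\vartheta\equiv0$, the same argument with $L^{-1}(\phi-\langle\phi\rangle)$ shows that the integral is $\langle\phi\rangle\sigma_n^2+o(\sigma_n^2)$.

After division by $\sigma_n^2$, the brackets of $I_n(\kappa)$ and $I_n$ thus converge in probability to $\frac12\langle|\nabla g_\kappa|^2\rangle$ and $\langle|\nabla g|^2\rangle$, and all mixed brackets converge to zero. The martingale central limit theorem completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{AC} J. Aguilar and J.-M. Combes, A class of analytic perturbations for one-body Schr\"odinger Hamiltonians, Comm. Math. Phys. {\bf 22} (1971), 269--279.
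\bibitem{APW} L. Arnold, G. Papanicolaou and V. Wihstutz, Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications, SIAM J. Appl. Math. {\bf 46} (1986), 427--450.
\bibitem{BP} M. M. Benderskii and L. A. Pastur, Calculation of the average number of states in a model problem, Soviet Phys. JETP {\bf 30} (1970), 158--162.
\bibitem{BGW} J. Breuer, Y. Grinshpon and M. White, Spectral fluctuations for Schr\"odinger operators with a random decaying potential, arXiv:1912.05254.
\bibitem{CK} M. Campanino and A. Klein, A supersymmetric transfer matrix and differentiability of the density of states in the one-dimensional Anderson model, Comm. Math. Phys. {\bf 104} (1986), 227--241.
\bibitem{CTT} A. Comtet, C. Texier and Y. Tourigny, Lyapunov exponents, one-dimensional Anderson localisation and products of random matrices, arXiv:1207.0725.
\bibitem{CS} W. Craig and B. Simon, Subharmonicity of the Lyaponov index, Duke Math. J. {\bf 50} (1983), 551--560.
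\bibitem{DG} B. Derrida and E. Gardner, Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions, J. Physique {\bf 45} (1984), 1283--1295.
\bibitem{FL} H. L. Frisch and S. P. Lloyd, Electron levels in a one-dimensional random lattice, Phys. Rev. {\bf 120} (1960), 1175--1189.
\bibitem{GZ} J. Galkowski and M. Zworski, Viscosity limits for zeroth-order pseudodifferential operators, Comm. Pure Appl. Math. {\bf 75} (2022).
\bibitem{GY} I. M. Gel'fand and A. M. Yaglom, Integration in functional spaces and its applications in quantum physics, J. Math. Phys. {\bf 1} (1960), 48--69.
\bibitem{GMP} I. Ya. Goldsheid, S. A. Molchanov and L. A. Pastur, A pure point spectrum of the stochastic one-dimensional Schr\"odinger operator, Funct. Anal. Appl. {\bf 11} (1977), 1--8.
\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
\bibitem{JM} R. Johnson and J. Moser, The rotation number for almost periodic potentials, Comm. Math. Phys. {\bf 84} (1982), 403--438.
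\bibitem{KM} W. Kirsch and F. Martinelli, Large deviations and Lifshitz singularity of the integrated density of states of random Hamiltonians, Comm. Math. Phys. {\bf 89} (1983), 27--40.
\bibitem{Ko} S. Kotani, On asymptotic behaviour of the spectra of a one-dimensional Hamiltonian with a certain random coefficient, Publ. RIMS {\bf 12} (1976), 447--492.
\bibitem{KU} S. Kotani and N. Ushiroya, One-dimensional Schr\"odinger operators with random decaying potentials, Comm. Math. Phys. {\bf 115} (1988), 247--266.
\bibitem{MMMN} T. Mashiko, Y. Marui, N. Maruyama and F. Nakano, Eigenvalue fluctuations of 1-dimensional random Schr\"odinger operators, arXiv:2209.04608.
\bibitem{Mo} S. A. Molchanov, The local structure of the spectrum of the one-dimensional Schr\"odinger operator, Comm. Math. Phys. {\bf 78} (1981), 429--446.
\bibitem{N} F. Nakano, Fluctuation of density of states for 1d Schr\"odinger operators, arXiv:1605.06030.
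\bibitem{P} M. A. Pinsky, Instability of the harmonic oscillator with small noise, SIAM J. Appl. Math. {\bf 46} (1986), 451--463.
\bibitem{Ra} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
\bibitem{Ru} D. Ruelle, Analyticity properties of the characteristic exponents of random matrix products, Adv. Math. {\bf 32} (1979), 68--80.
\end{thebibliography}

\end{document}
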